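# The price of one-shot averaging in heavy-tailed mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the mean of a heavy-tailed random vector in $\mathbb R^d$ can be estimated from empirical averages that are chosen before the data are seen. Suppose the second moment matrix has norm at most $1$ and trace at most $\rho$, and the averages occupy $b$ bits. We show that the best error at confidence $1-\delta$ is, up to logarithmic factors,
$$
\min\left\{1,\ \sqrt{\frac{\rho}{n}}+\Big(1+\frac{\rho d}{b}\Big)^{1/4}\sqrt{\frac{\log(1/\delta)}{n}}\right\},
$$
provided $\log(1/\delta)\le d$ and $b$ exceeds $d+\log^2(1/\delta)$ by a logarithmic factor. The lower bound allows arbitrary features, randomization and post-processing. Thus a closed-form truncated mean is nearly optimal among all estimators built from $O(d)$ averages. We also show that a sub-Gaussian guarantee requires $\Omega(d\log(1/\delta))$ bits in any mergeable summary, so the block means of median-of-means are essentially incompressible.

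## 1 Introduction

We study the estimation of the mean $\mu$ of a random vector $X\in\mathbb R^d$ from independent copies $X_1,\dots,X_n$. Only second moments are assumed to exist, and the data can be accessed only through sums. The second restriction arises when gradients are pooled across many workers in one step, and it is enforced by secure aggregation protocols (Bonawitz et al., 2017).

Write $L=\log(1/\delta)$ and let $\Sigma$ be the covariance of $X$. For Gaussian data, the empirical mean satisfies
$$
|\hat\mu-\mu|\le A\left(\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|L}{n}}\right)\tag{1}
$$
with probability at least $1-\delta$, where $A$ is a constant. An estimator is called *sub-Gaussian* if (1) holds for every distribution with finite covariance. Lugosi and Mendelson (2019) proved that such estimators exist. Hopkins (2020) and Cherapanamjeri et al. (2019) computed them in polynomial time. These procedures form about $L$ block means, or $dL$ numbers, and then solve an optimization problem.

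A much cheaper approach is to average a single bounded transformation of the data. Catoni and Giulini (2018) truncate the norm of each observation. Holland (2019), building on Catoni and Giulini (2017), integrates a soft truncation against various noise distributions. He obtains scalar estimators in closed form and proposes them as a scalable replacement for iterative estimators in high-dimensional learning. Such estimators need only $d$ sums, but their guarantees fall short of (1).

It is natural to ask whether a better truncation, a better noise distribution, or a few additional averages could close this gap. Lower bounds for distributed Gaussian mean estimation (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020) do not answer this, since $d$ sums suffice for Gaussian data. Work on streaming estimation (Diakonikolas et al., 2022; Wu et al., 2026) concerns a different model, in which the treatment of an observation may depend on earlier ones.

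**Our contributions.** We determine the trade-off between accuracy and the number of averages, up to logarithmic factors.

- With $kd$ averages and effective rank $\rho$, the confidence term in (1) must be inflated by about $(\rho/k)^{1/4}$ (Theorem 4). This holds however the averages are chosen and decoded.
- A new polynomial-time estimator attains this rate with $O(kd+L^2)$ averages (Theorem 7). It interpolates between the truncated mean and the sub-Gaussian estimators.
- For $L\le d$, attaining (1) takes $\Omega(dL)$ bits even if sums are replaced by arbitrary summaries of a fixed number of shards of the data (Theorem 10). Median-of-means meets this bound up to the precision of its entries.

Section 2 defines the estimator class, describes the new estimator, and states two general bounds. Section 3 contains the main results, and Section 4 discusses their scope. Proofs are in the appendix.

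## 2 Estimator class of interest

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive universal constants, which may change between occurrences. We assume $n\ge2$ and $L\ge1$. For $1\le\rho\le d$, let
$$
\mathcal P(\rho)=\big\{P\text{ on }\mathbb R^d:\ \|\mathbb E_PXX^\top\|\le1,\ \ \mathbb E_P|X|^2\le\rho\big\}.
$$
As in Holland (2019), the model is stated through uncentered moments. Since $\Sigma\preceq\mathbb EXX^\top$, our lower bounds also apply to the corresponding covariance model.

**Definition 1.** An *additive estimator of size $b$* has the form
$$
\hat\mu=\phi\Big(\sum_{i=1}^n g_i(X_i;\omega);\ \omega\Big).
$$
Here $\omega$ is a random seed independent of the data, and the $g_i$ take values in an abelian group with at most $2^b$ elements. The maps $g_i$ and $\phi$ are arbitrary measurable functions, and may depend on $n,d,\rho,\delta$.

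Any function of $m$ averages of $t$-bit fixed-point features is additive, with $b=m(t+\lceil\log_2n\rceil)$. After rounding, this covers the truncated estimators above, applied to the norm or to each coordinate. It also covers sample moments and block means of truncated data. Some limit on precision is needed, since one real number can encode a whole discretized sample.

Let $\varepsilon^*(b)$ be the infimum of those $\varepsilon$ for which some additive estimator of size $b$ satisfies
$$
\mathbb P\{|\hat\mu-\mu|>\varepsilon\}\le\delta\qquad\text{for all }P\in\mathcal P(\rho).\tag{2}
$$

### 2.1 Computation of a new estimator

Let $k\le\min\{\rho,L\}$ be a power of two. Set
$$
N=\max\{\rho,\ L\sqrt{\rho/k}\},\qquad \lambda=N/L,\qquad s^2=n\rho/N.
$$
Note that $\lambda\ge\sqrt{\rho/k}\ge1$. The target accuracy is $\sqrt{N/n}$. Define
$$
Y_i=X_i\min\{1,s/|X_i|\},\qquad \bar Y=\frac1n\sum_iY_i,\qquad \hat G=\frac1n\sum_iY_iY_i^\top .
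$$

The seed consists of independent Gaussian matrices. For each $j\in\{1,2,4,\dots,k\}$ it contains a family $\mathcal H_j$ of $\lceil Cjd\rceil$ matrices of size $d\times d$ with $N(0,1)$ entries. It also contains a $D\times d$ matrix $\Omega$ with $N(0,1/D)$ entries, where $D=\lceil CL\rceil$. We store:

1. the vector $\bar Y$;
2. the numbers $\langle H,\hat G\rangle=n^{-1}\sum_iY_i^\top HY_i$, for $H\in\bigcup_j\mathcal H_j$;
3. the means of $\Omega Y_i$ over $\lceil CL\rceil$ equal blocks.

These are $O(kd+L^2)$ averages. To decode them, start from $B_{1/2}=0$. For $j=1,2,4,\dots,k$, compute
$$
F_j=B_{j/2}+\frac1{|\mathcal H_j|}\sum_{H\in\mathcal H_j}\langle H,\hat G-B_{j/2}\rangle H,
$$
and let $B_j$ be the rank-$j$ truncation of the singular value decomposition of $F_j$. Let $V$ be the column space of $B_k$. Apply a sub-Gaussian estimator to the block means to obtain $\hat\nu\in\mathbb R^D$, and return
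$$
\hat\mu\in\operatorname*{arg\,min}_{x\in\bar Y+V}|\Omega x-\hat\nu|.\tag{3}
$$

The idea of correcting the mean only along directions of large empirical variance is due to Lai et al. (2016). The recursion is a version of singular value projection (Jain et al., 2010), and (3) is sketched least squares (Sarlós, 2006).

### 2.2 Two general-purpose bounds

The first lemma drives all our lower bounds. A short summary of Gaussian vectors can reveal their sum, but it reveals little about a contrast chosen afterwards. The entropy estimate in its proof is standard, and is used in a similar way by Barnes et al. (2020).

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be independent $N(0,I_d)$ vectors, with $m\ge2$. Let $a\in\mathbb R^m$ be a uniformly random rearrangement of a fixed vector whose entries sum to zero. Suppose that $\xi$, $a$ and a random element $W$ are independent. Let $S$ be a function of $(\xi,W)$ taking at most $2^b$ values, and put $\hat\xi_i=\mathbb E[\xi_i\mid S,W]$. Then*
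$$
\mathbb E\Big|\sum_{i=1}^m a_i\hat\xi_i\Big|^2\le\frac{2b\,|a|^2}{m-1}.
$$

The second lemma shows that the truncated mean can be inaccurate in only a few directions.

**Lemma 3.** *Let $P\in\mathcal P(\rho)$ and $\Delta=\bar Y-\mathbb EY$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\hat G$. There is a universal $C_1\ge1$ such that, with probability at least $1-\delta/2$,*
$$
\Delta^\top(\hat G+2\lambda I)^{-1}\Delta\le\frac{CL}{n},\qquad
\sum_{i\le k}\gamma_i\le C_1\sqrt{k\rho},\qquad
\sum_{i>k}\gamma_i^2\le C_1^2\rho .
$$
*Moreover, $|\mathbb EY-\mu|\le\sqrt{N/n}$.*

## 3 Theoretical analysis

### 3.1 Limits of additive estimators

**Theorem 4 (Lower bound).** *Suppose $L\ge C$, $b\ge d$ and $\kappa:=\rho d/b\ge C$. Then*
$$
\varepsilon^*(b)\ge c\min\left\{1,\ \frac{\kappa^{1/4}}{(\log\kappa)^{7/4}}\sqrt{\frac Ln}\right\}.
$$

**Remark 5 (Idea of the proof).** On events more likely than $\delta$, a heavy-tailed sample can contain clusters of strongly correlated points. An accurate estimator must discount them. However, what half of a cluster adds to a sum does not depend on whether the other half is present. Lemma 2 then forces the estimator to give nearly the same weight per point to clusters of sizes $2^\ell$ and $2^{\ell+1}$. Iterating over $\ell$ shows that large clusters are not discounted. We measure these weights by correlating the output with the data, as in tracing arguments from privacy (Dwork et al., 2015).

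The same construction applies to contaminated data at constant confidence.

**Proposition 6 (Contamination).** *Let $b\ge d$, $\kappa=\rho d/b\ge C$ and $0<\eta\le1/2$. Suppose an additive estimator of size $b$ is within $\varepsilon$ of the mean of $P$ with probability at least $0.995$ whenever the data are drawn from $(1-\eta)P+\eta R$, where $P\in\mathcal P(\rho)$ and $R$ is arbitrary. Then, for every $n$,*
$$
\varepsilon\ge c\min\big\{1,\ \sqrt\eta\,\kappa^{1/4}(\log\kappa)^{-5/4}\big\}.
$$

For $\rho=d$ and small $\eta$, the optimal error $O(\sqrt\eta)$ therefore requires sums of $\Omega(d^2)$ bits. By contrast, sequential algorithms attain it with memory nearly linear in $d$ (Diakonikolas et al., 2022).

### 3.2 The optimal trade-off

**Theorem 7 (Deviation bound).** *Suppose $L\le d$. For every integer $k\ge1$ there is a polynomial-time additive estimator of size $C(kd+L^2)\log(nd)$ that satisfies (2) with*
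$$
\varepsilon=C\left(\sqrt{\frac\rho n}+\Big(1+\frac\rho k\Big)^{1/4}\sqrt{\frac Ln}\right).
$$

**Corollary 8 (Minimax rate).** *Suppose $C\le L\le d$ and $b\ge C(d+L^2)\log(nd)$. Put*
$$
\mathcal R=\min\left\{1,\ \sqrt{\frac\rho n}+\Big(1+\frac{\rho d}{b}\Big)^{1/4}\sqrt{\frac Ln}\right\}.
$$
*Then $c\,(\log d)^{-7/4}\,\mathcal R\le\varepsilon^*(b)\le C\,(\log(nd))^{1/4}\,\mathcal R$.*

**Remark 9 (Closed-form estimators).** For $k=1$, Lemma 3 gives $\|\hat G\|\le C_1\lambda$. So $\bar Y$ itself, the Catoni–Giulini estimator with radius $s$, has error
$$
O\big(\sqrt{\rho/n}+\rho^{1/4}\sqrt{L/n}\big).
$$
By Theorem 4, no estimator using $O(d)$ averages of logarithmic precision improves on this by more than logarithmic factors, as long as the bound is below $1$. In particular, no choice of noise distribution or truncation function does. The truncated mean has the optimal rate $\sqrt{\rho/n}$ when $L\le\sqrt\rho$. For $\sqrt\rho\le L\le\rho$, keeping that rate takes $dL^2/\rho$ averages, up to logarithmic factors.

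### 3.3 Summaries that are not sums

In a *one-shot protocol*, the sample is split by index into $p$ equal shards. Each shard is mapped to a message of fixed length by an arbitrary function of its data and a shared seed. The estimate is a function of the messages and the seed. For example, each shard may run a robust estimator of its own.

**Theorem 10 (One-shot protocols).** *Let $K\ge8$ be an integer, and suppose $p=K^2$ divides $n$. Assume $CK^2\log K\le L\le d$ and $n\ge KL$. Suppose a one-shot protocol satisfies (2) with $\rho=L$, and its messages have total length*
$$
b\le \frac{c\,dL}{K\log K}.
$$
*Then*
$$
\varepsilon\ge c\sqrt{\frac{K}{\log K}}\,\sqrt{\frac Ln}.
$$

The hard instance has a few points common to all shards, as in the set-disjointness instances of Alon et al. (1999).

A summary is *mergeable* if the summary of a union of data sets can be computed from the summaries of its parts (Agarwal et al., 2013).

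**Corollary 11 (Block means are incompressible).** *For each $A\ge1$ there are $c_A>0$ and an integer $p_A$ with the following property. Suppose $1/c_A\le L\le\min\{d,c_An\}$ and $p_A$ divides $n$. Then every mergeable summary that yields an estimator satisfying (1) has at least $c_A\,dL$ bits.*

## 4 Conclusions and discussion

Closed-form truncation gives essentially the best accuracy available from $d$ averages. Further averages help only at the rate of a fourth root, and a guarantee of the form (1) costs as much as median-of-means. A cheaper sub-Gaussian method must therefore let the treatment of some observations depend on others.

Some questions remain. The bounds in Corollary 8 differ by a factor of at most $C\log^2(nd)$, and we have not determined the trade-off when $b<L^2$ or $L>d$. The estimator (3) needs known moment bounds, and its dense Gaussian features are expensive to evaluate. Two-stage procedures, such as the centered estimator of Holland (2019), lie outside our lower bounds.

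## A Technical appendix

### A.1 Standard facts

**(F1)** Let $\Gamma$ be an $m\times j$ matrix with independent $N(0,1)$ entries, and let $G\succeq0$. Each of the following holds with probability at least $1-e^{-t^2/2}$ (Gordon, 1985; Davidson and Szarek, 2001):
$$
\|\Gamma G^{1/2}\|\le\sqrt{\operatorname{tr}G}+\|G\|^{1/2}(\sqrt m+t),\qquad
\inf_{|x|=1}|\Gamma x|\ge\sqrt m-\sqrt j-t .
$$

**(F2)** Consider a separable class of functions with values in $[0,U]$ and variances at most $v$. Let $Z$ be the supremum over the class of the empirical mean minus the true mean. With probability at least $1-e^{-t}$,
$$
Z\le2\mathbb EZ+\sqrt{2vt/n}+2Ut/n
$$
(Bousquet, 2002).

**(F3)** For $n\ge CL$, there is a polynomial-time estimator that depends only on the means of $\lceil CL\rceil$ equal blocks and satisfies (1) with a universal $A$ (Hopkins, 2020; Cherapanamjeri et al., 2019).

**(F4)** A binomial variable with integer mean $m\ge1$ equals $m$ with probability at least $(8m)^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1).

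### A.2 Proofs of results in main text

**Proof of Lemma 2.** Regard $\xi$ as a vector in $\mathbb R^{md}$. For an event $E$ of probability $\pi$, put $z=\mathbb E[\xi\mid E]$. Jensen's inequality gives
$$
e^{|z|^2}\le\mathbb E[e^{\langle z,\xi\rangle}\mid E]\le e^{|z|^2/2}/\pi,
$$
so $|z|^2\le2\log(1/\pi)$. Apply this, conditionally on $W$, to each value of $S$. The entropy of $S$ is at most $b\log 2$, so $\sum_i\mathbb E|\hat\xi_i|^2\le2b$. Finally, $a$ is independent of $\hat\xi$, and
$$
\mathbb E\,aa^\top=\frac{|a|^2}{m-1}\Big(I-\frac1m\mathbf 1\mathbf 1^\top\Big)\preceq\frac{|a|^2}{m-1}I.\qquad\square
$$

**Proof of Lemma 3.** For a unit vector $v$, the Cauchy–Schwarz and Markov inequalities give
$$
|\langle v,\mu-\mathbb EY\rangle|\le\mathbb E\big[|\langle v,X\rangle|\,1\{|X|>s\}\big]\le\sqrt\rho/s=\sqrt{N/n}.
$$
Put $G=\mathbb EYY^\top$. Then $\|G\|\le1$, $\operatorname{tr}G\le\rho$ and $\|G\|_F\le\sqrt\rho$.

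For the first inequality we use the method of mixtures (de la Peña et al., 2004). Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, every $\theta\in\mathbb R^d$ satisfies
$$
\mathbb E\exp\Big(n\langle\theta,\Delta\rangle-\frac n2\theta^\top(\hat G+G)\theta\Big)\le1 .
$$
Integrate over $\theta\sim N(0,(n\lambda)^{-1}I)$ and apply Markov's inequality. With probability at least $1-\delta/6$,
$$
n\Delta^\top(\hat G+G+\lambda I)^{-1}\Delta
\le2\log\frac6\delta+\log\det\Big(I+\frac{\hat G+G}{\lambda}\Big)
\le CL+\frac{\operatorname{tr}\hat G+\rho}{\lambda}.
$$
Apply (F2) to the single function $|Y|^2$, with $U=s^2$ and $v=s^2\rho$. Since $s^2L/n\le\rho$, we get $\operatorname{tr}\hat G\le C\rho$ with probability at least $1-\delta/6$. The first inequality follows from $G\preceq\lambda I$ and $\rho/\lambda\le L$.

Next, consider the functions $Y^\top\Lambda Y$, where $\Lambda\succeq0$, $\|\Lambda\|_F\le1$ and $\|\Lambda\|\le k^{-1/2}$. They lie in $[0,U]$ with $U=s^2/\sqrt k$. Their means are at most $\sqrt\rho$, so their variances are at most $U\sqrt\rho$. The choice of $N$ gives
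$$
\frac{UL}{n}=\frac{\rho L}{N\sqrt k}\le\sqrt\rho,\qquad
\mathbb E\|\hat G-G\|_F\le\sqrt{\frac{s^2\rho}{n}}\le\sqrt\rho .
$$
By (F2), with probability at least $1-\delta/6$ we have $\langle\hat G,\Lambda\rangle\le C_1\sqrt\rho$ for all such $\Lambda$.

Take $\Lambda$ to be $k^{-1/2}$ times the projection onto the top $k$ eigenvectors of $\hat G$. This gives the second inequality, and hence $\gamma_k\le C_1\sqrt{\rho/k}$.

Let $E$ be $\hat G$ with its top $k$ eigenvalues set to zero. If $\|E\|_F>C_1\sqrt\rho$, then $\Lambda=E/\|E\|_F$ is admissible and $\langle\hat G,\Lambda\rangle=\|E\|_F$. This is a contradiction, which proves the third inequality. $\square$

**Proof of Theorem 4.** Fix an additive estimator of size $b$. Let $J$ be the largest integer with $J^34^J\le\kappa$, and set
$$
u=\lceil J^3b/d\rceil,\qquad w=u2^J,\qquad M=u4^{J-7},\qquad r=1-1/J,\qquad\alpha=\sqrt{2(1+r)}.
$$
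Since $b\ge d$, we have $u\le2J^3b/d$ and $\kappa\le\rho\le d$. For $\kappa\ge C$ it follows that
$$
Jw\le M/100,\qquad 2M\le\rho .
$$

*Step 1: a random population.* Put $v_\ell=((1+r)/2)^\ell$. We define an *$\ell$-cluster* recursively. It is a jointly Gaussian list of $2^\ell$ vectors, each with law $N(0,I_d)$. Each vector is $\sqrt{v_\ell}\,Z$ plus an offset. Here $Z\sim N(0,I_d)$ is the *center* of the cluster, and the offsets sum to zero and are independent of $Z$.

A $0$-cluster is a single vector. An $(\ell+1)$-cluster joins two $\ell$-clusters that have independent offsets and centers
$$
Z=\sqrt r\,U+\sqrt{1-r}\,\xi,\qquad Z'=\sqrt r\,U+\sqrt{1-r}\,\xi'.\tag{4}
$$
Here $U,\xi,\xi'$ are independent $N(0,I_d)$ vectors, independent of the offsets. The new center is $(Z+Z')/\alpha$. The new offsets depend only on the old ones and on $Z-Z'$, so they are independent of it. For $\ell\le J$ we have $v_\ell\ge1/2$, and therefore
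$$
\alpha^\ell=2^\ell\sqrt{v_\ell}\ge2^\ell/\sqrt2.\tag{5}
$$

The *population* consists of independent clusters: $M_0=M$ of level $0$, and $M_\ell=w2^{-\ell}$ of each level $1\le\ell\le J$. Place its vectors in slots $1,\dots,M+Jw$. Write $x_j$ for the vector in slot $j$ and $\ell(j)$ for the level of its cluster. Put $x_0=0$.

Fix $q\in(0,1/4]$ and let $\tau^2=M/(18qd)$. Let $Q$ give mass $q/M$ to each slot and the remaining mass to $0$. Draw labels $I_1,\dots,I_n$ independently from $Q$, and run the estimator on $X_i=\tau x_{I_i}$. Let $h=\hat\mu/|\hat\mu|$, with $h=0$ if $\hat\mu=0$. Expectations below are over the population, the labels and the seed.

Since $Q$ treats all slots alike, $\mathbb E[h\mid\text{population}]$ is invariant under permutations of the slots. Hence
$$
\beta_\ell=\mathbb E\langle h,Z\rangle
$$
takes the same value for the center $Z$ of each of the $M_\ell$ clusters of level $\ell$.

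*Step 2: comparing adjacent levels.* Fix $0\le\ell<J$ and let $m=M_{\ell+1}\le M_\ell$. We generate the population in a different order.

Draw $2m$ independent $\ell$-clusters, indexed by $o$, with centers $Z_o$ as in (4). Place them in a fixed set $\mathcal A$ of slots. For each of them, also draw a potential partner with center $Z_o'$ as in (4). Independently, choose $a\in\{\pm1\}^{2m}$ uniformly subject to $\sum_o a_o=0$. Add the partner of cluster $o$ to the population if $a_o=1$, and discard it otherwise. Complete the population with independent clusters.

Given $a$, the result has the original law, up to a permutation of the slots. We compute $\mathbb E[\langle h,\xi_o\rangle\mid a]$ in the two cases.

If $a_o=-1$, the conditional mean of $\xi_o$ given the population is $\sqrt{1-r}\,Z_o$. Thus
$$
\mathbb E[\langle h,\xi_o\rangle\mid a]=\sqrt{1-r}\,\beta_\ell .
$$
If $a_o=1$, the conditional mean of $\xi_o+\xi_o'$ is $\sqrt{1-r}\,(Z_o+Z_o')/(1+r)$. By permutation invariance, $\xi_o$ and $\xi_o'$ have the same correlation with $h$. Thus
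$$
\mathbb E[\langle h,\xi_o\rangle\mid a]=\sqrt{1-r}\,\beta_{\ell+1}/\alpha .
$$
Summing over $o$ gives
$$
\mathbb E\Big\langle h,\sum_oa_o\xi_o\Big\rangle=\frac m{\sqrt J}\Big(\frac{\beta_{\ell+1}}\alpha-\beta_\ell\Big).\tag{6}
$$

We now use additivity. Let $W$ collect all the independent random inputs other than $a$ and $(\xi_o)$, including the labels and the seed. The partial sum
$$
S=\sum_{i:\,I_i\in\mathcal A}g_i(X_i;\omega)
$$
is a function of $((\xi_o),W)$ and takes at most $2^b$ values. The rest of the sum is a function of $(W,a)$. Hence $h$ is a function of $(S,W,a)$.

We may therefore replace $\xi_o$ in (6) by $\mathbb E[\xi_o\mid S,W,a]=\mathbb E[\xi_o\mid S,W]$. Since $|h|\le1$, Lemma 2 bounds the absolute value of (6) by $2\sqrt b$. Together with (5), this gives
$$
\Big|\frac{\beta_{\ell+1}}{\alpha^{\ell+1}}-\frac{\beta_\ell}{\alpha^\ell}\Big|\le\frac{2\sqrt{bJ}}{m\alpha^\ell}\le\frac{6\sqrt{bJ}}{w}.\tag{7}
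$$

*Step 3: summing over levels.* The $u$ centers of level $J$ are independent, so $u\beta_J\le\sqrt{ud}$. By (5), $\beta_J/\alpha^J\le\sqrt{2ud}/w$. Summing (7) and using $J^3b\le ud$, we obtain
$$
\beta_0\le\frac{\sqrt{2ud}+6\sqrt{J^3b}}{w}\le\frac{8\sqrt{ud}}{w}=\frac1{16}\sqrt{\frac dM}.
$$
Let $T_0$ be the sum of the vectors of level $0$. We have proved
$$
\mathbb E\langle h,T_0\rangle\le\sqrt{Md}/16.\tag{8}
$$
Put $T=\sum_{j\ge1}2^{-\ell(j)}x_j$. Then $\mathbb E|T-T_0|^2\le d\sum_{\ell\ge1}M_\ell\le Md/100$. Hence
$$
\mathbb E\langle h,T\rangle\le0.17\sqrt{Md},\qquad\mathbb E|T|^2\le2Md.\tag{9}
$$

*Step 4: an accurate estimator violates (9).* Let $\pi$ give mass $q2^{-\ell(j)}/M$ to slot $j$ and the remaining mass to $0$. Given the population, let $P$ be the law of $\tau x_I$ with $I\sim\pi$. Its mean is $\mu=\tau qT/M$.

Let $\mathbf X$ be the matrix with columns $2^{-\ell(j)/2}x_j$. Its $d$ rows are independent Gaussian vectors. Their common covariance is block diagonal, and each block has trace $1$, so it has norm at most $1$. Also, $T$ is an isotropic Gaussian vector with coordinate variance at least $M$. By (F1) and $d\ge C$, the event
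$$
\mathcal G=\big\{\|\mathbf X\|\le3\sqrt d,\ \ |T|\ge\sqrt{Md}/2\big\}
$$
has probability at least $0.995$.

On $\mathcal G$, the second moment matrix $\tau^2q\,\mathbf X\mathbf X^\top/M$ of $P$ has norm at most $1/2$ and rank at most $\rho$. Thus $P\in\mathcal P(\rho)$. Moreover, $|\mu|\ge\sqrt q/9$.

The label $0$ contributes a nonpositive term to the relative entropy, so
$$
\mathrm{KL}(Q^n\|\pi^n)\le nqwJ^2/M.
$$
Choose
$$
q=\min\Big\{\frac14,\ \frac{LM}{400\,nwJ^2}\Big\}.
$$

Suppose (2) holds with $\varepsilon\le\sqrt q/18$, and fix a population in $\mathcal G$. Under labels drawn from $\pi$, the event $|\hat\mu-\mu|>\varepsilon$ has probability at most $e^{-L}$. By the data processing inequality, its probability under labels drawn from $Q$ is at most
$$
\frac{L/400+\log2}{L}\le0.005 .
$$

So with probability at least $0.99$, both $\mathcal G$ and $|\hat\mu-\mu|\le|\mu|/2$ hold. In that case $\langle h,T\rangle\ge(\sqrt3/2)|T|\ge0.43\sqrt{Md}$. Applying Cauchy–Schwarz on the complement gives
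$$
\mathbb E\langle h,T\rangle\ge\big(0.99\cdot0.43-0.1\sqrt2\big)\sqrt{Md}>0.28\sqrt{Md}.
$$
This contradicts (9). Hence $\varepsilon>\sqrt q/18$.

Finally, $M/w=4^{-7}2^J\ge c\sqrt\kappa\,J^{-3/2}$ and $J\le\log\kappa$. Substituting into $q$ gives the claim. $\square$

**Proof of Proposition 6.** Use the construction above with $q=\min\{1/4,\ \eta M/(Jw)\}$. The slots of positive level have total $Q$-mass at most $\eta$. Let $P$ be the law of $\tau x_I$, where $I\sim Q$ is conditioned to avoid those slots. The data law is then $(1-\eta)P+\eta R$ for some $R$.

On the event $\{\|\mathbf X\|\le3\sqrt d,\ |T_0|\ge\sqrt{Md}/2\}$ we have $P\in\mathcal P(\rho)$. Its mean is a positive multiple of $T_0$ with norm at least $\sqrt q/9$.

If $\varepsilon\le\sqrt q/18$, the last calculation in Step 4 gives $\mathbb E\langle h,T_0\rangle>0.28\sqrt{Md}$. This contradicts (8). The claim follows from $M/(Jw)\ge c\sqrt\kappa\,J^{-5/2}$. $\square$

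**Proof of Theorem 7.** Replace $k$ by the largest power of two not exceeding $\min\{k,\rho,L\}$. Since $\sqrt{\rho L}\le\rho+L$, it suffices to prove the error bound $C\sqrt{N/n}$ for this new $k$. If $n\le CN$, return $0$. Otherwise use (3). We work on the event of Lemma 3 and discard four further events, each of probability at most $\delta/8$.

*Finite precision.* The seed contains at most $Cd^4$ Gaussian entries, and $\delta\ge e^{-d}$. So outside an event of probability $\delta/8$, all entries are at most $Cd$ in absolute value. Since $s^2\le n$, every feature is then bounded by a fixed polynomial in $nd$.

Round each feature to a multiple of $(nd)^{-C}$, and add the resulting integers modulo a sufficiently large power of $nd$. No overflow occurs, and the size is as claimed. Rounding changes $F_j$ by at most $1$ in operator norm, given $B_{j/2}$. It changes each $Y_i$ and each $\Omega Y_i$ by at most $n^{-1/2}$.

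*Finding the subspace.* Fix a matrix $E$ with $\|E\|_F=1$. Let $H_1,\dots,H_m$ be standard Gaussian matrices, with $m\ge d$, and put $z_i=\langle H_i,E\rangle$. Splitting each $H_i$ into its components along and orthogonal to $E$ gives
$$
\frac1m\sum_iz_iH_i-E\ \overset{\text{law}}{=}\ \Big(\frac{|z|^2}m-1\Big)E+\frac{|z|}m\big(H-\langle H,E\rangle E\big),
$$
where $H$ is an independent standard Gaussian matrix. By (F1), the operator norm of this matrix is at most $C\sqrt{d/m}$ with probability at least $1-e^{-5d}$.

The family $\mathcal H_j$ is independent of $\hat G-B_{j/2}$, and there are at most $1+\log_2d$ stages. Choose the constant in $|\mathcal H_j|$ large enough. Then outside an event of probability $\delta/8$, every stage satisfies
$$
\|F_j-\hat G\|\le\frac{\|\hat G-B_{j/2}\|_F}{15\sqrt j}+1.\tag{10}
$$

Put $e_j=C_1\sqrt{k\rho/j}$, and let $\hat G_j$ be the rank-$j$ truncation of $\hat G$. Lemma 3 gives $\gamma_i\le C_1\sqrt{k\rho}/i$ for $i\le k$. Hence, for $1\le j\le k$,
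$$
\|\hat G-\hat G_j\|\le\frac{e_j}{\sqrt j},\qquad
\|\hat G-\hat G_j\|_F^2\le C_1^2k\rho\Big(\frac1j-\frac1k\Big)+C_1^2\rho=e_j^2 .
$$
Also $\|\hat G\|_F\le e_{1/2}$ and $e_j/\sqrt j\ge1$.

We show by induction that $\|\hat G-B_j\|_F\le10e_j$. This holds for $j=1/2$. If it holds for $j/2$, then (10) gives $\|F_j-\hat G\|\le2e_j/\sqrt j$. Since $B_j$ is a best rank-$j$ approximation of $F_j$,
$$
\|B_j-F_j\|\le\|\hat G_j-F_j\|\le3e_j/\sqrt j .
$$
So $B_j-\hat G_j$ has operator norm at most $6e_j/\sqrt j$ and rank at most $2j$. Therefore
$$
\|\hat G-B_j\|_F\le(6\sqrt2+1)e_j\le10e_j ,
$$
which completes the induction. At the last stage, the same bounds give
$$
\|\hat G-B_k\|\le5e_k/\sqrt k\le5C_1\lambda .
$$

Let $\Pi$ be the projection onto $V^\perp$. Since $\Pi B_k=0$, Lemma 3 yields
$$
|\Pi\Delta|^2\le\|\Pi(\hat G+2\lambda I)\Pi\|\cdot\Delta^\top(\hat G+2\lambda I)^{-1}\Delta\le CN/n.\tag{11}
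$$
From now on, $\bar Y$ and $\Delta$ include the rounding error. This only changes the constant in (11).

*Correcting the mean.* The space $V+\mathbb R\Delta$ has dimension at most $2L$ and is independent of $\Omega$. By (F1), outside an event of probability $\delta/8$,
$$
\tfrac12|x|\le|\Omega x|\le2|x|\quad\text{for all }x\in V+\mathbb R\Delta,\qquad
\|\Omega G^{1/2}\|\le2+\sqrt{\rho/D}.
$$
Given any $\Omega$ satisfying the last bound, the rounded vectors $\Omega Y_i$ are i.i.d. Their covariance has norm at most $C(1+\rho/L)$, and hence trace at most $C(L+\rho)$. By (F3), outside an event of probability $\delta/8$,
$$
\zeta:=|\hat\nu-\Omega\,\mathbb EY|\le C\sqrt{N/n}.
$$

The point $x^*=\mathbb EY+\Pi\Delta$ lies in $\bar Y+V$, and $\hat\mu-\mathbb EY$ lies in $V+\mathbb R\Delta$. By the definition of $\hat\mu$,
$$
|\hat\mu-\mathbb EY|\le2|\Omega\hat\mu-\hat\nu|+2\zeta\le2|\Omega x^*-\hat\nu|+2\zeta\le4|\Pi\Delta|+4\zeta .
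$$
Combining this with (11) and the bias bound in Lemma 3 completes the proof. $\square$

**Proof of Corollary 8.** For the upper bound, apply Theorem 7 with $k=\lfloor cb/(d\log(nd))\rfloor$, or return $0$.

For the lower bound, note that $\mathcal P(\rho)$ contains the laws $N(\theta,I/4)$ on $\lfloor\rho\rfloor$ coordinates with $|\theta|\le1/2$. The classical Gaussian lower bounds show that every estimator has error at least $c\min\{1,\sqrt{(\rho+L)/n}\}$. This suffices when $\rho d/b\le C$. Otherwise, combine it with Theorem 4 and $\kappa\le d$. $\square$

**Proof of Theorem 10.** Set
$$
u=\Big\lfloor\frac{L}{6K^2\log K}\Big\rfloor,\qquad m=Ku,\qquad M=K^2u,\qquad q=\frac{KM}n<1,\qquad\tau^2=\frac M{10qd}.
$$

*The distribution.* Draw independent $\theta_1,\dots,\theta_M\sim N(0,I_d)$. Let $\Theta$ be the matrix with these columns, and let $T=\sum_t\theta_t$. Define $P$ as follows. An observation is $0$ with probability $1-q$. Otherwise it is *active*: it receives a uniform type $t(i)\in\{1,\dots,M\}$ and equals $\tau(\theta_{t(i)}+\xi_i)$, with fresh noise $\xi_i\sim N(0,I_d)$. We refer to the activity indicators and types as the labels.

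The mean of $P$ is $\mu=q\tau T/M$, and its second moment matrix is $q\tau^2(\Theta\Theta^\top/M+I)$. With probability at least $0.995$, we have $\|\Theta\|\le3\sqrt d$ and $|T|\ge\sqrt{Md}/2$. In that case $P\in\mathcal P(L)$ and $|\mu|\ge\sqrt q/7$.

*A rare event.* Let $\mathcal E$ be the event that every shard has exactly $m$ active observations, and that their types are distinct and include $1,\dots,u$. For one shard, the three requirements have successive conditional probabilities at least
$$
(8m)^{-1/2},\qquad e^{-m^2/M}=e^{-u},\qquad\binom mu\Big/\binom Mu\ge(eK)^{-u}.
$$
The first bound is (F4), since $qn/p=m$. For $K\ge8$ the product is at least $K^{-3u}$. Hence
$$
\mathbb P(\mathcal E)\ge K^{-3M}\ge e^{-L/2}.
$$
We condition on $\mathcal E$ from now on. This leaves the law of $(\Theta,\xi,\omega)$ unchanged. Whenever $P\in\mathcal P(L)$, the conditional failure probability is at most $e^{-L/2}\le0.005$.

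*Accuracy forces a correlation.* Suppose $\varepsilon\le\sqrt q/140$, and let $h=\hat\mu/|\hat\mu|$ as before. With probability at least $0.99$ we have $|h-T/|T||\le0.1$. Thus $\mathbb E|h-T/|T||^2\le0.05$. Since $\mathbb E(|T|/\sqrt{Md}-1)^2\le2/d$ and $d\ge C$, it follows that
$$
\mathbb E\big|h-T/\sqrt{Md}\big|^2\le1/16 .
$$

Put $w_t=1-K$ for $t\le u$ and $w_t=1$ otherwise. Let $T'=\sum_tw_t\theta_t$. Then $\mathbb E\langle T,T'\rangle=Md(1-1/K)$ and $\mathbb E|T'|^2\le2Md$. Therefore
$$
\mathbb E\langle h,T'\rangle\ge\Big(1-\frac1K-\frac{\sqrt2}4\Big)\sqrt{Md}\ge\frac{\sqrt{Md}}2.\tag{12}
$$

*Short messages prevent it.* Given the labels, the Gaussian vector $\theta_t-\sum_{i:\,t(i)=t}\xi_i$ is uncorrelated with every observation. It is therefore independent of $h$. Writing $a_i=w_{t(i)}$ and summing over active $i$, we get
$$
\mathbb E\langle h,T'\rangle=\mathbb E\Big\langle h,\sum_ia_i\xi_i\Big\rangle=\mathbb E\Big\langle h,\sum_ia_i\hat\xi_i\Big\rangle .
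$$
Here $\hat\xi_i$ is the conditional mean of $\xi_i$ given $\Theta$, the labels, the seed and all messages.

Given $\Theta$, the labels and the seed, the shards are independent. So their contributions to $\sum_ia_i\hat\xi_i$ are conditionally independent with mean zero, and their second moments add.

Fix a shard, with message $S$ of length $b'$. Let $W$ consist of the seed, the active positions in the shard, and the vectors $\theta_{t(i)}$ at those positions. The message is a function of $W$ and the shard's noise, so $\hat\xi_i=\mathbb E[\xi_i\mid S,W]$.

The types in the shard are distinct, so the vectors $\theta_{t(i)}$ are i.i.d. whatever the types are. The shard's coefficients $(a_i)$ are therefore independent of $W$ and the noise. They are a uniform rearrangement of $u$ entries equal to $1-K$ and $m-u$ entries equal to $1$. Their sum is $0$, and their squared norm is $m(K-1)\le K(m-1)$.

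Lemma 2 bounds the second moment of the shard's contribution by $2Kb'$. Adding over shards gives $\mathbb E\langle h,T'\rangle\le\sqrt{2Kb}$. With (12), this forces $b\ge Md/(8K)$.

Since $M\ge L/(12\log K)$, this contradicts the assumed bound on $b$. Hence $\varepsilon>\sqrt q/140\ge c\sqrt{KL/(n\log K)}$. $\square$

**Proof of Corollary 11.** On $\mathcal P(L)$, the bound (1) is at most $2A\sqrt{L/n}$. Choose $K$ so large that $c\sqrt{K/\log K}>2A$ in Theorem 10, and set $p_A=K^2$. The summaries of the shards form a one-shot protocol. So one of them has at least $c\,dL/(K^3\log K)$ bits. $\square$
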